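# AVERAGING DIVERSITY OVER A CONTINUUM OF SCALES: PP-HARDNESS ON HIGH-DIMENSIONAL EUCLIDEAN DATA AND THE COST OF ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) introduced a measure $\mathrm{Div}_\mu$ that satisfies the diversity axioms of Mironov & Prokhorenkova (2025) and can be evaluated to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. On Euclidean data it is an average, over a scale distribution $\mu$, of convex quadratic programs. We determine how far the dependence on $\varepsilon$ can be improved. **Deciding which of two Euclidean point sets has the larger $\mathrm{Div}_\mu$ is PP-hard.** This holds in unbounded dimension, for sets with only two distinct distances, whenever $\mu$ has a positive Lipschitz density on some interval, as the default choice does. For the default $\mu$ and arbitrary dissimilarities, we reduce the cost of accuracy from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$ deterministically and to $\varepsilon^{-2/5}$ with randomness, up to logarithms. No exponent below $1/3$ is possible under the randomized Strong Exponential Time Hypothesis. The exponent $2/5$ is optimal unless the acceptance probability of a Boolean formula can be tested polynomially faster than by sampling. The construction also gives $n$-point Euclidean sets whose diversity-maximizing distribution changes support $2^{n^{\Omega(1)}}$ times as the scale varies.

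## 1 INTRODUCTION

A diversity measure is used to decide which of two collections is more varied. Mironov & Prokhorenkova (2025) asked for a tractable measure that is monotone in the distances, prefers a new object to a duplicate, and is continuous. Their own two examples are NP-hard to evaluate.

Anonymous (2026) answered with $\mathrm{Div}_\mu$, which averages a convex relaxation of maximum diversity over all similarity scales. One scale can be evaluated in time polynomial in $\log(1/\varepsilon)$, but the algorithm for the average visits $O(n/\varepsilon)$ scales. It therefore ranks two collections efficiently only when their scores are well separated. Since the integral is one-dimensional, and each Euclidean scale is a convex quadratic program, one might hope to remove this restriction by following the optimizer from scale to scale.

**Question.** Can two collections be ranked by $\mathrm{Div}_\mu$ in polynomial time, at least on Euclidean data? If not, what is the best dependence on $\varepsilon$?

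We prove three results. The first two assume that $\mu$ has a positive Lipschitz density on some interval, and use Euclidean sets of unbounded dimension with two distinct distances.

(i) Ranking is PP-hard and high-precision evaluation is #P-hard (Theorem 8). Unless the polynomial hierarchy collapses, even an NP oracle does not suffice.

(ii) Evaluation in time $\varepsilon^{-\xi}$, times a polynomial in the input size, requires $\xi\ge1/3$ under the randomized Strong Exponential Time Hypothesis (SETH). It requires $\xi\ge2/5$ if sampling is optimal for Boolean formulas (Theorem 10).

(iii) For the default $\mu$, a randomized algorithm attains $\xi=2/5$, up to logarithms, on all dissimilarity data (Theorem 9).

**How the reduction works** We divide a short interval of scales into $2^m$ cells, one for each assignment to a Boolean formula. As the scale moves through a cell, the optimal weights of the points evaluate the formula on that assignment. Integration then counts the satisfying assignments.

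There are three difficulties. The scale enters every similarity $e^{-\theta d_{ij}}$ nonlinearly, which we handle by using only two distances. A signal passing through many weakly coupled points decays exponentially, which would spoil the exponent, so we compute only with norm-preserving maps. Finally, the scales outside the interval contribute far more than the signal. We build two point sets whose scores at all those scales are exactly equal.

**Paper organization** Sections 2 and 3 give related work and the setting. Section 4 turns quadratic programs into point sets, and Section 5 encodes a formula along the scale axis. Section 6 states the complexity bounds and Section 7 discusses their limits. Proofs are in the appendices.

## 2 RELATED WORK

Leinster & Meckes (2016) showed that maximum diversity is NP-hard for general similarity matrices, and Anonymous (2026) extended this to exponential similarities. Both results rely on nonconvexity at a single scale, which is absent on Euclidean data. Ban et al. (2026) proved that the two measures of Mironov & Prokhorenkova remain NP-hard on Euclidean inputs, by perturbing a regular simplex as we also do. They also proposed a different axiomatic measure for Euclidean data. Emmerich et al. (2026) proved that selecting a subset of maximum Solow–Polasky diversity is NP-hard in the plane. These Euclidean hardness results come from a choice among subsets, whereas ours comes from the integral. Dajani (2026) studied changes of support of the maximizing measure on disks and balls. We know of no earlier lower bound for evaluating $\mathrm{Div}_\mu$.

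Exponentially long solution paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012). Disser & Skutella (2019) encoded NP-hard problems in the paths of the simplex method. Friedman (1984) related integration of general polynomial-time functions to #P. Here the integrand is prescribed and only the points can be chosen.

Several ingredients are borrowed. Composing rotations with relaxed absolute values goes back to Ben-Tal & Nemirovski (2001), and iterated tent maps are familiar from depth separations for neural networks (Telgarsky, 2016). Our cancellation is a weighted form of the switching of Godsil & McKay (1982). The randomized algorithm applies the idea of adaptive Monte Carlo quadrature for convex functions (Novak & Petras, 1994).

## 3 SETTING

Let $\mathcal D_n$ be the set of symmetric nonnegative $n\times n$ matrices with zero diagonal in which $d_{ij}=0$ forces rows $i$ and $j$ to agree. Inputs are rational, with encoding length $B$. We write $J=\mathbf 1\mathbf 1^\top$, use $\|\cdot\|$ for the Euclidean norm, and use $x_+$ for the entrywise positive part. Following Anonymous (2026), put $Z_\theta(D)=(e^{-\theta d_{ij}})$ and

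$$
g(Z)=\max_{X\succeq0,\ X\ge0,\ \langle J,X\rangle=1}\frac1{\langle Z,X\rangle},\qquad \mathrm{Div}_\mu(D)=\int_0^\infty g(Z_\theta(D))\,\mu(d\theta).
$$

The *default* probability measure $\mu$ has density $2/(1+\theta)^3$. We use four facts from that paper (Lemma 11, Theorem 7 and Appendix E there).

- **(F1)** Every feasible $X$ satisfies $1/n\le\langle Z_\theta(D),X\rangle\le1$.
- **(F2)** If $Z=Z_\theta(D)\succeq0$, then $1/g(Z)$ is the minimum of $p^\top Zp$ over probability vectors $p$. Thus $g(Z)$ is the maximum diversity. A minimizer $p$ is called a *maximizing distribution*.
- **(F3)** The value $g(Z_\theta(D))$ can be computed to accuracy $2^{-b}$ in time polynomial in $n$, $B$, $b$ and the length of $\theta$.
- **(F4)** For the default $\mu$, the average of $g(Z_\theta(D))$ over the scales $\theta=(1-\frac{j+1/2}{M})^{-1/2}-1$, $0\le j<M$, is within $n/M$ of $\mathrm{Div}_\mu(D)$.

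**Definition 1 (Regular scale distribution).** A probability measure on $(0,\infty)$ is *regular* if its restriction to some interval of positive length has a positive Lipschitz density.

**Definition 2 (Two-distance input).** A *two-distance input* is the distance matrix of $n$ distinct points in $\mathbb R^n$ whose off-diagonal entries take at most two values, both rational with $O(\log n)$ bits.

Formulas use $\wedge,\vee,\neg$, and their size is their number of leaves. Deciding whether more than half of all assignments satisfy a formula is the standard PP-complete problem. Our bounds on the exponent use two hypotheses about bounded-error randomized algorithms.

**Randomized SETH** (after Impagliazzo & Paturi, 2001). For every $c>0$ there is a $k$ such that $k$-SAT on $m$ variables cannot be solved in time $O(2^{(1-c)m})$.

**Sampling hypothesis.** For no $c>0$ can one decide in time $\mathrm{poly}(s)\,\delta^{-2+c}$, given $\delta$ and a formula of size $s$, whether its acceptance probability is at least $\frac12+\delta$ or at most $\frac12-\delta$.

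The second hypothesis says that testing $O(\delta^{-2})$ random assignments is essentially optimal. It is not a standard assumption, and we do not know whether it follows from SETH.

## 4 STEP 1: FROM QUADRATIC PROGRAMS TO POINT SETS

For a symmetric matrix $W\succeq-I/8$ and $0<a<2$, define

$$
\Phi_W(a)=\max_{x\ge0}\ \big(2\cdot\mathbf 1^\top x-x^\top(I+aW)x\big).
$$

The matrix $W$ may have entries of both signs and large positive eigenvalues. Every such rational family occurs in the maximum diversity of a Euclidean set.

**Lemma 3 (Realization).** *Let $W\succeq-I/8$ be a symmetric $\nu\times\nu$ matrix. Let $Q\ge8\nu$ be an integer with $QW$ integral, let $q>2Q\max|W_{ij}|$ be an odd prime, and put $\Delta=(q-1)Q$. In time polynomial in $q$ and $Q$ one can construct the distance matrix $D$ of $\nu q^2$ Euclidean points, with distances in $\{1-2/\Delta,\,1\}$, such that for all $\theta>0$*

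$$
\frac1{g(Z_\theta(D))}=A_0(\theta)+\frac{A_1(\theta)}{\Phi_W(a(\theta))}. \tag{1}
$$

*Here*

$$
a(\theta)=\Delta\,\frac{e^{2\theta/\Delta}-1}{e^\theta-1},\qquad A_1=\frac{1-e^{-\theta}}{q^2},\qquad A_0=e^{-\theta}+\frac{q-1}{2Q}\,aA_1,
$$

*and $a(\theta)$ decreases from $2$ to $0$. The points form $\nu$ classes. The maximizing distribution is unique and uniform within classes, and its class masses are proportional to the maximizer of $\Phi_W(a(\theta))$.*

The proof, in Appendix A, replaces each entry of $W$ by a pseudorandom graph of suitable density.

## 5 STEP 2: A FORMULA ALONG THE SCALE AXIS

Let $F$ be a formula of size at most $s$ in $m\ge1$ variables, and let $\ell\ge1$ be an integer. Put

$$
S=s+m+\ell,\qquad N=2^m,\qquad\omega=2^{-\ell},\qquad h=\omega/N,\qquad t=a-1.
$$

Divide $[-\omega,\omega]$ into $N$ consecutive *cells* of length $2h$, and define

$$
u_0=t,\qquad u_j=|u_{j-1}|-\omega2^{-j},\qquad u=u_m .
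$$

By induction, $u_j$ maps each of the $2^j$ equal parts of $[-\omega,\omega]$ isometrically onto $[-\omega2^{-j},\omega2^{-j}]$. Declare variable $j$ true when $u_{j-1}>0$. This matches cells with assignments, and cells $2i-1$ and $2i$ differ only in the last variable. Let $\chi_c=1$ if the assignment of cell $c$ satisfies $F$, and $\chi_c=-1$ otherwise.

Outside $[-\omega,\omega]$ we have $u\ge h$. Hence $|u|\le h/2$ exactly on the *middle halves* of the cells. There, $|u_j|\ge h/2$ for all $j<m$.

**Definition 4 (Folding network).** A folding network of width $k$ and depth $L$ maps $y_0\in\mathbb R^k$ to $y_1,\dots,y_L$. To obtain $y_{i+1}$, it replaces a prescribed set of *folded* coordinates of $y_i$ by their absolute values and then applies an orthogonal matrix $O_{i+1}$. The output is $\Pi y_L$, where $\Pi$ selects the first four coordinates.

On a given input, $y_{i+1}=O_{i+1}\Sigma_iy_i$ for a diagonal sign matrix $\Sigma_i$, where we choose the sign $+$ at zero. Put $U_0=I$ and $U_{i+1}=O_{i+1}\Sigma_iU_i$. A folded coordinate $(i,r)$ is *inert* on this input if $\Pi U_LU_i^\top e_r=0$. With the signs frozen, an inert coordinate has no influence on the output.

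**Lemma 5 (Evaluating a formula by folding).** *Suppose $2^\ell$ exceeds a suitable fixed polynomial in $S$. In time $\mathrm{poly}(S)$ one can construct a folding network, whose matrix entries have a common denominator at most $\mathrm{poly}(S)$, and a number $\gamma\in[1/\mathrm{poly}(S),1]$, with the following properties on input $(2+t,1,0,\dots,0)$.*

*(i) For every $t$, the output is $\gamma(u,v,v,v)$ for some $v=v(t)$ with $|v|\le h/16$.*

*(ii) On the middle half of cell $c$ we have $v=\chi_ch/16$, and every folded coordinate is inert or has absolute value at least $\gamma h/16$.*

Appendix B proves the lemma. Appendix C simulates the network by two programs $\Phi_{W^+}$ and $\Phi_{W^-}$ that differ only in how they read its output. They receive rewards essentially proportional to

$$
(u+3v)_+^2+3(u-v)_+^2\qquad\text{and}\qquad(u-3v)_+^2+3(u+v)_+^2 .
$$

These agree when $|u|\ge3|v|$. Their difference is one small bump in each cell, whose integral has the sign $\chi_c$.

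**Theorem 6 (Counting by diversity).** *Fix a regular $\mu$ and an integer $K\ge1$. There is a constant $C$ such that the following holds with $P=S^C$. If $\ell\ge m/K$ and $2^\ell\ge P$, one can construct two-distance inputs $D^+,D^-\in\mathcal D_n$ in time $\mathrm{poly}(S)$ such that*

$$
\left|\frac{\mathrm{Div}_\mu(D^+)-\mathrm{Div}_\mu(D^-)}{h^3}-\sum_{c=1}^Nw_c\chi_c\right|\le P\omega \tag{2}
$$

*for some weights satisfying $1/P\le w_c\le P$ and $|w_{c+1}-w_c|\le Ph$.*

The same example shows, without any complexity assumption, that the optimizer cannot be followed through all its changes of support in polynomial time.

**Corollary 7 (Changes of support).** *For every $m$ there is a two-distance input with $\mathrm{poly}(m)$ points in which one point enters or leaves the support of the maximizing distribution at least $2^m$ times as $\theta$ increases.*

## 6 THE COST OF COMPUTING THE MEASURE

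### 6.1 Ranking two collections

An instance of the *ranking problem* consists of $D,D'\in\mathcal D_n$ and an integer $b$ in unary. It is promised that the two scores differ by at least $2^{-b}$, and the task is to find the larger. The promise excludes any difficulty in testing real numbers for equality.

**Theorem 8 (Ranking is PP-hard).** *For every regular $\mu$, the ranking problem is PP-hard under polynomial-time many-one reductions, even on two-distance inputs. Evaluating $\mathrm{Div}_\mu$ on these inputs to accuracy $2^{-b}$, with $b$ in unary, is #P-hard under Turing reductions. For the default $\mu$, ranking is complete for the promise version of PP.*

Thus a running time polynomial in $n$, $B$ and $\log(1/\varepsilon)$ would imply $\mathsf P=\mathsf{PP}$. For comparison, the NP-hard measure MultiDimVolume of Mironov & Prokhorenkova (2025) is a sum of $n-1$ maxima of products of distances, so it can be computed exactly with an NP oracle. The polynomial hierarchy is contained in $\mathsf P^{\mathsf{PP}}$ (Toda, 1991). Unless it collapses, ranking by $\mathrm{Div}_\mu$ is strictly harder than ranking by MultiDimVolume.

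### 6.2 The exponent of the accuracy

The bound (F4) uses only monotonicity in the scale. The integrand is also convex in $\log\theta$ after a quadratic is added, which permits faster quadrature.

**Theorem 9 (Faster evaluation).** *For the default $\mu$, every rational $D\in\mathcal D_n$ and $0<\varepsilon<1$, the value $\mathrm{Div}_\mu(D)$ can be computed to additive accuracy $\varepsilon$*

*(i) deterministically, in time $\varepsilon^{-1/2}\,\mathrm{poly}(n,B,\log(1/\varepsilon))$;*

*(ii) with probability at least $2/3$, in time $\varepsilon^{-2/5}\,\mathrm{poly}(n,B,\log(1/\varepsilon))$.*

The following lower bounds apply to all algorithms, including those that do not use quadrature.

**Theorem 10 (Limits on the exponent).** *Let $\mu$ be regular and $\xi\ge0$. Suppose a randomized algorithm evaluates $\mathrm{Div}_\mu$ on two-distance inputs to additive accuracy $\varepsilon$, with probability at least $2/3$, in time $\mathrm{poly}(n)\,\varepsilon^{-\xi}$.*

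*(i) If $\xi<1/3$, randomized SETH is false.*

*(ii) If $\xi<2/5$, the sampling hypothesis is false.*

Both exponents can be read from (2). For large $K$, each of the $N$ bumps has area close to $N^{-3}$. Detecting one bump solves satisfiability, and detecting an excess of $\sqrt N$ bumps does the work of $N$ samples. Appendix D proves Theorems 8 and 10, and Appendix E proves Theorem 9.

## 7 DISCUSSION

**Choice of scale distribution** Some assumption on $\mu$ is necessary. The measure with mass $2^{-j}$ at each integer $j\ge1$ has unbounded support, so it satisfies the axioms by Theorem 5 of Anonymous (2026). Truncation and (F3) evaluate it in time polynomial in $n$, $B$ and $\log(1/\varepsilon)$. The choice between a density and rapidly decaying atoms therefore matters for complexity, although the axioms allow both.

**Limitations** Our results are consistent with the theorems and experiments of Anonymous (2026). The hard instances are large and their scores are very close. Their dimension grows with $n$, and the complexity in fixed dimension remains open. Under SETH alone, a gap remains between the exponents $1/3$ and $2/5$. We do not show that the deterministic exponent $1/2$ is optimal.

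## 8 CONCLUSION

For regular scale distributions, averaging maximum diversity over scales is as hard as counting, even on Euclidean sets where every scale is a convex problem. For the default distribution, the best randomized exponent of $1/\varepsilon$ lies in $[1/3,2/5]$ under randomized SETH and equals $2/5$ under the sampling hypothesis.

## A REALIZATION BY TWO-DISTANCE SETS

*Proof of Lemma 3.*

**The graph** Put $n_{ij}=(q-1)/2+QW_{ij}$, an integer in $[0,q-1]$. The vertices are the pairs $(i,z)\in[\nu]\times\mathbb F_q^2$. Join $(i,z)$ and $(j,z')$ when $z-z'$ is a nonzero multiple of one of the $n_{ij}$ vectors $(1,0),(1,1),\dots,(1,n_{ij}-1)$. Let $\Gamma$ be the adjacency matrix.

The characters of $\mathbb F_q^2$ split $\Gamma$ into $\nu\times\nu$ blocks. The block of the trivial character is

$$
(q-1)(n_{ij})=\Delta\Big(\frac{q-1}{2Q}J+W\Big)\succeq-\frac\Delta8I .
$$

A nontrivial character sums to $q-1$ on one punctured line through the origin and to $-1$ on all the others. Its block therefore has entries of absolute value at most $q-1$, and norm at most $\nu(q-1)\le\Delta/8$. Hence $\Gamma\succeq-\Delta I/8$.

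**The points** The matrix $\frac12\big(I+(4/\Delta-4/\Delta^2)\Gamma\big)$ is positive definite. Vectors with this Gram matrix are at distance $1-2/\Delta$ when adjacent and at distance $1$ otherwise. Their similarity matrix is

$$
Z_\theta=e^{-\theta}J+(1-e^{-\theta})\Big(I+\frac{a(\theta)}\Delta\Gamma\Big).
$$

**The parameter** Write $a(\theta)=2f(2\theta/\Delta)/f(\theta)$ with $f(x)=\int_0^1e^{xy}\,dy$. For $x\ge0$, the first two derivatives of $\log f$ are the mean and variance of a nondecreasing probability density on $[0,1]$. They lie in $[1/2,1]$ and $[0,1/4]$, respectively. Since $\Delta\ge16$,

$$
a(0^+)=2,\qquad-1\le(\log a)'\le-\tfrac14,\qquad|(\log a)''|\le\tfrac14. \tag{3}
$$

**The value** As $a<2$, the matrix $Z_\theta$ is positive definite and (F2) applies. The maximizing distribution is unique, so it is invariant under translations of $\mathbb F_q^2$. A distribution $p$ that is uniform within classes, with class masses $\pi$, satisfies

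$$
p^\top Z_\theta p=A_0+A_1\,\pi^\top(I+aW)\pi .
$$

Optimizing over multiples $x$ of a fixed probability vector $\pi$ in the definition of $\Phi_W$ gives $1/\pi^\top(I+aW)\pi$. This proves (1) and the description of the optimizer. □

## B EVALUATING A FORMULA BY FOLDING

Throughout the remaining appendices, let

$$
H=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.
$$

*Proof of Lemma 5.* By Spira (1971), we may replace $F$ in polynomial time by an equivalent formula of logarithmic depth, with $s'=\mathrm{poly}(s)$ leaves and negations only at the leaves. Let $T$ be the least power of two with $T\ge(s'+1)m$. By assumption, $T\omega\le1$.

**Operations** We treat coordinates as registers. Each operation may use fresh zero registers, and discarded registers are never used again. Negation, permutation and absolute value are directly available.

Applying $H$ to $(y,y',0,0)$ produces $(y+y')/2$ and $(y-y')/2$. With $y'=0$, this halves a value, or makes two copies of half of it. Applying the operation twice, with a fold of the difference in between, produces $\max(y,y')/2$ and $\min(y,y')/2$. We call this a *comparator*.

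We also need a subtraction that does not halve. Let $\lambda=1-1/T$. The reflection $I-J/T$ of $\mathbb R^{2T}$ sends $(y,y',0,\dots,0)$ to a vector with first coordinate $\lambda y-y'/T$. First use separate copies of it, with zeros as the other inputs, to multiply every live register except $y$ by $\lambda$. Then apply it to $(y,\lambda y',0,\dots,0)$. The effect is the operation

$$
(y,y')\mapsto y-y'/T \tag{4}
$$

together with multiplication of all live registers by $\lambda$. We use (4) at most $T$ times. All operations are positively homogeneous, so the accumulated common factor stays in $[1/4,1]$. We suppress it below and include it in $\gamma$ at the end.

Say that a register holds a quantity *at gain* $\gamma'$ if its value is $\gamma'$ times that quantity. Our gains are powers of two, so they can be equalized by halving.

**The network** It has four stages.

1. Using $t=(2+t)-2\cdot1$ and binary trees of copies, produce $s'+1$ copies of $t$ and $(s'+1)m+2$ copies of $1$, at a common gain $1/\mathrm{poly}(S)$.
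2. From one copy of $t$, compute $u$. For each leaf labelled by variable $j$, compute $u_{j-1}$ from another copy. The step from $u_{i-1}$ to $u_i$ is a fold followed by (4), where $y'$ holds $T\omega2^{-i}$ and is obtained by halving a copy of $1$. The gain does not change.
3. Evaluate the formula, using negation for $\neg$ and comparators for $\wedge=\min$ and $\vee=\max$. Call the result $f$. The depth is logarithmic, so the gain remains $1/\mathrm{poly}(S)$.
4. Obtain the constants $\pm h/16$ by halving, and compute $v=\max(\min(f,h/16),-h/16)$. Make three copies of $v$, and bring them and $u$ to a common gain.

The width and depth are polynomial, and all matrix entries are multiples of $1/T$. This proves (i).

**The folds** On the middle half of cell $c$, every leaf value has absolute value at least $h/2$, and its sign is the truth value of its literal. Hence $\chi_cf\ge h/2$ and $v=\chi_ch/16$.

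Gains only decrease, so the folds used to compute $u$ act on values of magnitude at least $\gamma h/2$. In each comparator of stage 4 the operands differ by at least $h/8$, so its fold acts on a value of magnitude at least $\gamma h/8$.

Every other fold influences the output only through the register holding $f$. With signs frozen, a comparator returns half of one fixed operand. The two comparators of stage 4 together select one of the two constants, so the coefficient of $f$ in the output is zero. All the other folds are therefore inert. □

## C PROOF OF THE COUNTING THEOREM

In this appendix, $\mathrm{poly}$ and $O^*(\cdot)$ denote and hide polynomials in $S$ that depend only on $\mu$ and $K$. The exponent $C$ is chosen last, so that $P$ dominates all of them. In particular, $h\le\omega\le1/P$ is smaller than any inverse polynomial that occurs.

### C.1 The two programs

Take the network of Lemma 5. The *core variables* are $x_i^+,x_i^-\in\mathbb R_{\ge0}^k$ for $0\le i\le L$, collectively denoted $x$, together with $\zeta\in\mathbb R_{\ge0}^4$. Let $\nu_0$ be their number. Put $z_i=x_i^+-x_i^-$. Let $\hat z_i$ equal $x_i^++x_i^-$ in the folded coordinates and $z_i$ in the others. Set

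$$
\Lambda=4(L+1)^2,\qquad\eta=\frac1{100\nu_0},\qquad H_\pm=H\,\mathrm{diag}(1,\pm1,\pm1,\pm1).
$$

The matrices $H_\pm$ are orthogonal and satisfy

$$
H_\pm^\top\mathbf 1=2e_1,\qquad H_\pm(u,v,v,v)=\tfrac12(u\pm3v,\ u\mp v,\ u\mp v,\ u\mp v). \tag{5}
$$

In $\Phi_W$, every variable has linear coefficient $1$. We use auxiliary variables to cancel this coefficient to high order at $a=1$. Put $K'=4K+4$. Partial fractions give rational constants $\beta_1,\dots,\beta_{K'}$ with

$$
\tau(a):=\frac{(a-1)^{K'}}{\prod_{j=1}^{K'}(1+ja)}=1-\sum_{j=1}^{K'}\frac{a\beta_j}{1+ja},
$$

because $\tau$ has simple poles, is bounded at infinity and equals $1$ at $0$. We have $0\le\tau\le1$ on $(0,2)$. Since $\ell\ge m/K$, we also have $\tau\le\omega^{K'}\le h^4$ for $|t|\le\omega$.

Let $R$ be a sufficiently large constant integer multiple of $\nu_0$. Each core variable receives its own auxiliary variables, each with a type $(\lambda,\beta)$:

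- $R$ of type $(j,\beta_j/R)$ for each $j=1,\dots,K'$;
- a pair of types $(\lambda,1/R)$ and $(\lambda,-1/R)$ for each $\lambda\in\{0,1\}$.

Four exceptions supply the input. For $x^\pm_{0,1}$, both members of the pair with $\lambda=0$ have $\beta=\mp1/R$. For $x^\pm_{0,2}$, both members of the pair with $\lambda=1$ have $\beta=\mp1/R$.

Define $W^+$ and $W^-$ by the quadratic forms

$$
\Lambda\sum_{i=1}^L\|z_i-O_i\hat z_{i-1}\|^2-2\eta\langle\zeta,H_\pm\Pi z_L\rangle+\sum_{x'}\big(\lambda x'^2+2\beta x'x''\big),
$$

where $x'$ ranges over the auxiliary variables and $x''$ is the core variable that owns $x'$. Only $H_\pm$ distinguishes the two matrices.

The squares are positive semidefinite. The term in $\eta$ has norm $\sqrt2\eta\le1/16$. The terms $2\beta x'x''$ form disjoint stars of norm $O(R^{-1/2})\le1/16$. Hence $W^\pm\succeq-I/8$. The order, entries and common denominator of $W^\pm$ are polynomially bounded.

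**Eliminating the auxiliary variables** Without its sign constraint, $x'$ has optimal value $(1-a\beta x'')/(1+a\lambda)$ and contributes $(1-a\beta x'')^2/(1+a\lambda)$. Expanding gives

$$
\Phi_\pm:=\Phi_{W^\pm}(a)=\sum_{x'}\frac1{1+a\lambda}-\min_{x,\zeta\ge0}E_\pm, \tag{6}
$$

where

$$
\begin{aligned}
E_\pm&=E(x)+\sigma\|\zeta\|^2-2a\eta\langle\zeta,H_\pm\Pi z_L\rangle-2\tau(\mathbf 1^\top x+\mathbf 1^\top\zeta),\\
E(x)&=\sigma\|x\|^2+a\Lambda\sum_{i=1}^L\|z_i-O_i\hat z_{i-1}\|^2-2\langle y_0,z_0\rangle,\\
y_0&=\rho\,(2+t,1,0,\dots,0),\qquad\rho=\frac{2a}{R(1+a)} .
\end{aligned}
$$

Here $\sigma=1-\sum a^2\beta^2/(1+a\lambda)\in[1/2,1]$, with the sum over the auxiliary variables of one core variable. It is the same for all core variables.

The quadratic part of $E_\pm$ is a Schur complement of $I+aW^\pm$, so it is at least $\frac34I$. The minimizer of $E_\pm$ therefore has norm at most $3\sqrt{\nu_0}$, and the same holds if $\tau$ is replaced by $0$. By the choice of $R$, the resulting auxiliary variables are positive. This justifies dropping their constraints in (6).

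### C.2 The optimizer runs the network

Let $y_i$ be the trajectory of the network from this $y_0$. It is $\rho$ times the trajectory in Lemma 5. Let $\mathcal L$ be the Laplacian of the path $0,1,\dots,L$, and let

$$
(\alpha_0,\dots,\alpha_L)^\top=(\sigma I+a\Lambda\mathcal L)^{-1}e_0 .
$$

The matrix being inverted is an irreducible nonsingular M-matrix, so all $\alpha_i$ are positive. Summing all its equations, and then those with index above $i$, gives

$$
\sigma\sum_j\alpha_j=1,\qquad0\le a\Lambda(\alpha_i-\alpha_{i+1})=\sigma\sum_{j>i}\alpha_j\le1. \tag{7}
$$

Thus $2\ge\alpha_0\ge\dots\ge\alpha_L$ and $\alpha_0\ge1/(L+1)$. For $a\ge1/2$ we obtain $\alpha_L\ge\alpha_0-2L/\Lambda\ge1/(2L+2)$. Put

$$
\bar y=\alpha_L\Pi y_L=\kappa\,(u,v,v,v),\qquad\kappa=\alpha_L\rho\gamma .
$$

Then $\kappa>0$ for all $a\in(0,2)$, and $\kappa\ge1/\mathrm{poly}$ for $|t|\le\omega$.

**Lemma 11 (Response to a force at the output).** *Let $\varphi\in\mathbb R^4$. Suppose each folded coordinate is inert or satisfies $\alpha_L|y_{i,r}|\ge6\|\varphi\|$. Then the minimizer of $E(x)-2\langle\varphi,\Pi z_L\rangle$ over $x\ge0$ has $\Pi z_L=\bar y+\alpha_0\varphi$, and the minimum is*

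$$
-\alpha_0\|y_0\|^2-2\langle\varphi,\bar y\rangle-\alpha_0\|\varphi\|^2 .
$$

*In particular, the minimizer of $E$ always has $\Pi z_L=\bar y$.*

*Proof.* First consider the unconstrained problem in $z$ obtained by replacing $\|x\|^2$ by $\sum\|z_i\|^2$ and $\hat z_i$ by $\Sigma_iz_i$. In the variables $U_i^\top z_i$, its matrix is $(\sigma I+a\Lambda\mathcal L)\otimes I$. Its minimizer is therefore

$$
z_i=\alpha_iy_i+\alpha_{L-i}\varphi_i,\qquad\varphi_i=U_iU_L^\top\Pi^\top\varphi ,
$$

which has the stated output and value. We show that $x_i^\pm=(\pm z_i)_+$ solves the constrained problem.

At an inert coordinate, $\varphi_{i,r}=0$. At any other folded coordinate, $z_{i,r}$ has the sign of $y_{i,r}$ and $|z_{i,r}|\ge6\|\varphi\|-2\|\varphi\|$. Hence $\hat z_i=\Sigma_iz_i$, and every folded coordinate satisfies $|z_{i,r}|\ge4|\varphi_{i,r}|$.

In each pair $x^\pm_{i,r}$, designate one variable. Use the sign in $\Sigma_i$ if the coordinate is folded, and the sign of $z_{i,r}$ otherwise. The undesignated variables are zero. On the subspace where they vanish, the objective is the unconstrained one above. So the partial derivatives in all designated variables are zero.

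By convexity, it remains to show that the two partial derivatives in each pair have a nonnegative sum. At an unfolded coordinate the sum is $2\sigma|z_{i,r}|$. At a folded coordinate it is

$$
2\sigma|z_{i,r}|+4a\Lambda(\hat z_i-O_{i+1}^\top z_{i+1})_r ,
$$

and

$$
(\hat z_i-O_{i+1}^\top z_{i+1})_r=(\alpha_i-\alpha_{i+1})|y_{i,r}|+(\alpha_{L-i}-\alpha_{L-i-1})(\Sigma_i\varphi_i)_r .
$$

By (7), the sum is at least $|z_{i,r}|-4|\varphi_{i,r}|\ge0$. □

### C.3 Comparing the programs at one scale

**Lemma 12 (Exact cancellation).** *If $0<a<2$ and $|u|\ge h/2$, then $\Phi_+=\Phi_-$. The optimal $\zeta$ is entrywise positive if $u>0$ and is zero if $u<0$.*

*Proof.* For fixed $x$, put $\mathbf r_\pm=\tau\mathbf 1+a\eta H_\pm\Pi z_L$. The optimal $\zeta$ is $(\mathbf r_\pm)_+/\sigma$. Eliminating it leaves the convex function

$$
\widetilde E_\pm(x)=E(x)-2\tau\mathbf 1^\top x-\|(\mathbf r_\pm)_+\|^2/\sigma .
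$$

By (5), $\|\mathbf r_+\|=\|\mathbf r_-\|$ for every $x$.

Let $(x,\zeta)$ minimize $E_+$, and put $d=\|\Pi z_L-\bar y\|$. Then $x$ minimizes $E$ minus twice a linear form of norm at most $\tau\sqrt{\nu_0}+\sqrt2\,a\eta\|\zeta\|$. The quadratic part of $E$ is at least $I/2$, so $x$ lies within twice this norm of the minimizer of $E$. Lemma 11 and the formula for $\zeta$ give

$$
d\le3\tau\sqrt{\nu_0}+8\eta\|\zeta\|,\qquad\|\zeta\|\le4\tau+4\eta(\|\bar y\|+d).
$$

Hence $d\le4\tau\sqrt{\nu_0}+\|\bar y\|/100$. For both signs, each entry of $\mathbf r_\pm$ is therefore within $\tau/10+a\eta\|\bar y\|/100$ of the corresponding entry of $\tau\mathbf 1+a\eta H_\pm\bar y$.

Since $|v|\le|u|/8$, equation (5) shows that every entry of $H_\pm\bar y$ has the sign of $u$ and magnitude at least $\|\bar y\|/4$. If $u>0$, all entries of $\mathbf r_+$ and $\mathbf r_-$ are positive, because $\tau\ge0$. If $u<0$, then $|t|\le\omega$. In that case $\tau\le h^4$ while $a\eta\|\bar y\|\ge h/\mathrm{poly}$, so all these entries are negative.

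In either case $\widetilde E_+$ and $\widetilde E_-$ agree near $x$. Thus $x$ is a local, hence global, minimizer of $\widetilde E_-$, with the same value. □

**Lemma 13 (The bump).** *If $|u|\le h/2$, then*

$$
\Phi_\pm=\Phi_0+A_2\,\|(H_\pm(u,v,v,v))_+\|^2+O^*(h^4),
$$

*where*

$$
\Phi_0=\sum_{x'}\frac1{1+a\lambda}+\alpha_0\|y_0\|^2,\qquad A_2=\frac{a^2\eta^2\kappa^2}{\sigma-a^2\eta^2\alpha_0}.
$$

*Proof.* The minimizers have norm at most $3\sqrt{\nu_0}$, so replacing $\tau$ by $0$ changes $\min E_\pm$ by $O^*(h^4)$. Make this replacement and put

$$
\zeta=\frac{a\eta\,(H_\pm\bar y)_+}{\sigma-a^2\eta^2\alpha_0},\qquad\varphi=a\eta H_\pm^\top\zeta .
$$

The denominator is at least $1/4$ and $\|\bar y\|\le\kappa h$, so $\|\varphi\|\le16\eta^2\kappa h$. By Lemma 5(ii), every folded coordinate that is not inert has $\alpha_L|y_{i,r}|\ge\kappa h/16\ge6\|\varphi\|$.

By Lemma 11, the optimal $x$ for this $\zeta$ has $\Pi z_L=\bar y+\alpha_0\varphi$. The optimal response to that $x$ is

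$$
\frac{(a\eta H_\pm\bar y+a^2\eta^2\alpha_0\zeta)_+}{\sigma}=\zeta .
$$

So $(x,\zeta)$ satisfies the optimality conditions of the joint convex problem. Its value is

$$
-\alpha_0\|y_0\|^2-2\langle\varphi,\bar y\rangle-\alpha_0\|\varphi\|^2+\sigma\|\zeta\|^2=-\alpha_0\|y_0\|^2-\frac{a^2\eta^2\|(H_\pm\bar y)_+\|^2}{\sigma-a^2\eta^2\alpha_0}.
$$

Substituting into (6) proves the lemma. □

### C.4 Integration

*Proof of Theorem 6.* Apply Lemma 3 to $W^+$ and $W^-$, with the same polynomially bounded $Q$ and $q$. Some entry of $W^\pm$ is at least $1$, so $\Delta\le q^2\le n$. Both distances thus have $O(\log n)$ bits.

**Placing the cells** As $\Delta\to\infty$, the solution of $a(\theta)=1$ tends to the positive root $\theta_*$ of $e^\theta-1=2\theta$. Fix a rational $c_\mu$ such that $\theta_*/c_\mu$ is interior to the interval of Definition 1, and take $Q$ above a suitable constant. Multiply all distances by $c_\mu$ to obtain $D^\pm$.

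By (3), the image of $\mu$ under $\theta\mapsto t=a(c_\mu\theta)-1$ has a density $\varpi(t)$ on a fixed neighbourhood of $0$. Its positive lower bound, upper bound and Lipschitz constant there depend only on $\mu$. This neighbourhood contains $[-\omega,\omega]$.

**The difference at one scale** By (1), the scale scores of $D^+$ and $D^-$ differ by

$$
\frac{A_1(\Phi_+-\Phi_-)}{(A_0\Phi_++A_1)(A_0\Phi_-+A_1)} .
$$

By Lemma 12, this vanishes outside the middle halves of the cells. On the middle halves, Lemma 13 shows that it equals $\Omega(t)\psi(u,v)+O^*(h^4)$, where $\Omega=A_1A_2/(A_0\Phi_0+A_1)^2$ and

$$
\psi(u,v)=\tfrac14\big[(u+3v)_+^2+3(u-v)_+^2-(u-3v)_+^2-3(u+v)_+^2\big].
$$

On $[-\omega,\omega]$, the functions $A_0,A_1,A_2,\Phi_0$ are positive, and they and their derivatives in $t$ are $O^*(1)$. For the factors $\alpha_0$ and $\alpha_L$, this follows by differentiating $(\sigma I+a\Lambda\mathcal L)^{-1}$, which has norm at most $2$. Also $A_1,A_2\ge1/\mathrm{poly}$. Hence $\Omega\varpi$ lies between $1/\mathrm{poly}$ and $\mathrm{poly}$, and has Lipschitz constant $O^*(1)$.

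**Summing the bumps** Let $t_c$ be the centre of cell $c$. On its middle half, $u=\pm(t-t_c)$ and $v=\chi_ch/16$. Moreover,

$$
\int_{-h/2}^{h/2}\psi(u,v)\,du=\frac{(\frac h2+3v)^3+3(\frac h2-v)^3-(\frac h2-3v)^3-3(\frac h2+v)^3}{12}=4v^3=\frac{\chi_ch^3}{1024}.
$$

Since $\psi=O(h^2)$ there, the cell contributes $w_c\chi_ch^3+O^*(h^4)$, where $w_c=\Omega(t_c)\varpi(t_c)/1024$. These weights have the required bounds. The $N$ errors sum to $O^*(\omega h^3)$, which gives (2). □

*Proof of Corollary 7.* Use $D^+$ for a formula of size $O(m)$ in $m$ variables, with $K=1$ and an admissible $\ell=O(m)$. At the $N+1$ endpoints of the cells, $u$ alternates between $h$ and $-h$. By Lemmas 3 and 12, the weight of a point in the class of $\zeta_1$ is alternately positive and zero at these scales. □

## D PROOFS OF THE LOWER BOUNDS

The conditions imposed on $\ell$ and $m$ below involve $P$, which itself depends on them. They can be met with the stated logarithmic terms because $P$ is only polynomial in $s+m+\ell$.

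*Proof of Theorem 8.*

**Hardness** Let $G$ be a formula in $m_0$ variables with $\#G$ satisfying assignments. Add two variables $y,y'$ and set

$$
F=(y\wedge G(x))\vee\big(\neg y\wedge y'\wedge(x_1\vee\dots\vee x_{m_0})\big).
$$

Then $\sum_c\chi_c=2(2\#G-2^{m_0}-1)$. This has absolute value at least $2$, and is positive exactly when more than half of all assignments satisfy $G$.

Apply Theorem 6 with $K=1$ and $\ell=m+O(\log(s+m))$ such that $2^\ell\ge2NP^2$. Since $|w_c-w_1|\le NPh=P\omega$, the normalized difference in (2) is within $(N+1)P\omega\le1/P$ of $w_1\sum_c\chi_c$. So $\mathrm{Div}_\mu(D^+)-\mathrm{Div}_\mu(D^-)$ has the sign of $\sum_c\chi_c$ and magnitude at least $h^3/P$. This gives a ranking instance with polynomially bounded $b$.

Two evaluations to accuracy $2^{-b-2}$ solve a ranking instance. Since $\mathsf P^{\mathsf{PP}}=\mathsf P^{\#\mathsf P}$, evaluation is #P-hard.

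**Membership** For the default $\mu$, use (F4) with $M=n2^{b+2}$. By (F3), each node value can be approximated within $2^{-b-3}$ by an integer multiple of $2^{-b-4}$ in polynomial time. The resulting estimate of the difference has error below $2^{-b}$, so it has the correct sign. Deciding whether an exponentially long sum of polynomial-time computable integers is positive is in PP. □

*Proof of Theorem 10.* By taking medians, assume that the evaluation algorithm fails with probability at most $1/100$.

**(i)** Let $G$ be a CNF formula in $m-1$ variables, and put $F=G\vee x_m$. Apply Theorem 6 with $\ell=\lceil m/K\rceil+O(\log(s+m))$ such that $2^\ell\ge4P^2$.

Cells $2i-1$ and $2i$ share an assignment to the variables of $G$. If it satisfies $G$, they contribute at least $2/P$ to $\sum w_c\chi_c$. Otherwise their signs are opposite, and their contribution has absolute value at most $Ph$. All pairs of the second kind, together with the error in (2), account for at most $2P\omega\le1/(2P)$.

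The normalized difference is therefore at least $3/(2P)$ if $G$ is satisfiable, and at most $1/(2P)$ otherwise. Two evaluations with $\varepsilon=h^3/(5P)$ distinguish these cases in time

$$
\mathrm{poly}(s,m)\,2^{3\xi(1+1/K)m}.
$$

If $\xi<1/3$, a large constant $K$ contradicts randomized SETH.

**(ii)** Let $G$ have size $s_0$ and acceptance probability at distance at least $\delta$ from $1/2$. Let $F$ be the composition of $G$ with a uniformly random affine map over $\mathbb F_2$ from $\mathbb F_2^m$ to the assignments of $G$. Parities have formulas of quadratic size, so $F$ has size at most $s=O(s_0m^2)$.

Choose $m$ and $\ell$ to satisfy the hypotheses of Theorem 6 and $N\ge(21P^2/\delta)^2$. This is possible with $m=2\log_2(1/\delta)$ and $\ell=m/K$, each up to an additive $O(\log(s_0+\log(1/\delta)))$.

The signs $\chi_c$ are pairwise independent with a common mean $\bar\chi$. We have $|\bar\chi|\ge2\delta$, and we must find the sign of $\bar\chi$. The partial sums $Y_j=\sum_{c\le j}(\chi_c-\bar\chi)$ satisfy $\mathbb E|Y_j|\le\sqrt N$. The weights may depend on the random map, but summation by parts gives, for every outcome,

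$$
\Big|\sum_cw_c(\chi_c-\bar\chi)\Big|\le P|Y_N|+Ph\sum_{j<N}|Y_j| .
$$

The right side has expectation at most $2P\sqrt N$. With probability at least $9/10$, the normalized difference in (2) is therefore within $21P\sqrt N\le\delta N/P$ of $\bar\chi\sum_cw_c$. The latter has magnitude at least $2\delta N/P$.

Two evaluations with $\varepsilon=h^3\delta N/(3P)=\omega^3\delta/(3PN^2)$ then reveal the sign of $\bar\chi$, in time

$$
\mathrm{poly}(s_0,\log(1/\delta))\,\delta^{-\xi(5+6/K)} .
$$

If $\xi<2/5$, a large constant $K$ contradicts the sampling hypothesis. □

## E FASTER EVALUATION

*Proof of Theorem 9.* Put $G(x)=g(Z_{e^x}(D))$ and $\varpi(x)=2e^x/(1+e^x)^3\le1$, so that $\mathrm{Div}_\mu(D)=\int_{\mathbb R}G\varpi$. Let $V=\lceil\log(16n/\varepsilon)\rceil$. The mass of $\varpi$ outside $[-V,V]$ is at most $3e^{-V}$, so restricting the integral to this interval costs at most $\varepsilon/4$.

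**Convexity** For feasible $X$, let $f_X(x)=\sum X_{ij}\exp(-e^xd_{ij})$. For $y\ge0$, both $ye^{-y}$ and $|y^2-y|e^{-y}$ are at most $1$. Hence $|f_X'|,|f_X''|\le1$. By (F1),

$$
\Big|\Big(\frac1{f_X}\Big)'\Big|\le n^2,\qquad\Big(\frac1{f_X}\Big)''=-\frac{f_X''}{f_X^2}+\frac{2f_X'^2}{f_X^3}\ge-n^2 .
$$

Since $G=\max_X1/f_X$, the function $G$ is $n^2$-Lipschitz and $G(x)+n^2x^2/2$ is convex.

**Interpolation** Put $\lambda=2V/M$, and evaluate $G$ at $x_j=-V+j\lambda$ for $-1\le j\le M$. Let $\bar G$ be the piecewise linear interpolant.

On $[x_j,x_{j+1}]$, a convex function lies below its chord and above the extension of the preceding chord. Its interpolation error is thus at most its second difference at $x_j$. Applying this to $G+n^2x^2/2$ and to $n^2x^2/2$ gives, on this interval,

$$
|G-\bar G|\le\delta_j:=G(x_{j+1})-2G(x_j)+G(x_{j-1})+2n^2\lambda^2 ,
$$

and $\delta_j\ge n^2\lambda^2$. The second differences telescope, so

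$$
\mathcal E:=\lambda\sum_{j=0}^{M-1}\delta_j\le2n^2\lambda^2(1+2V)\le\frac{24n^2V^3}{M^2}.
$$

Thus $\int_{-V}^V\bar G\varpi$ approximates the restricted integral within $\mathcal E$. Taking $M=O((n^2V^3/\varepsilon)^{1/2})$ gives (i).

**Sampling the remainder** Choose $j$ with probability proportional to $\delta_j$, and then choose $x$ uniformly in $[x_j,x_{j+1}]$. The random variable

$$
\mathcal E\,\frac{(G(x)-\bar G(x))\,\varpi(x)}{\delta_j}
$$

has mean $\int_{-V}^V(G-\bar G)\varpi$ and absolute value at most $\mathcal E$. The average of $M$ independent copies has standard deviation at most $24n^2V^3M^{-5/2}$. Add it to $\int_{-V}^V\bar G\varpi$. By Chebyshev's inequality, $M=O((n^2V^3/\varepsilon)^{2/5})$ gives (ii).

**Precision** Both algorithms use $O(M)$ evaluations of $G$, and $\bar G\varpi$ has an elementary antiderivative on each interval. The functions $G$ and $\varpi$ are Lipschitz, and $\delta_j\ge n^2\lambda^2$. It therefore suffices to compute all values, sampling probabilities and sample points to $O(\log(n/\varepsilon))$ bits. By (F3), each evaluation takes time $\mathrm{poly}(n,B,\log(1/\varepsilon))$. □
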